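# Differentiability of Chance Constraints under Log-Concave Laws in Banach Spaces with Applications to Semilinear PDEs and Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplier rules and gradient methods for chance constrained problems rest on derivatives of a probability function. We establish such derivatives for a compact family of smooth, possibly nonconvex inequalities whose random parameter has a log-concave law on a separable Banach space. The law needs no density, product structure or admissible shift. The probability function is locally Lipschitz if the active gradients do not vanish and if either the support is compact or a growth and transversality condition holds. It is differentiable if, in addition, the active gradients are pairwise linearly independent and a non-tangency condition holds at the boundary of the support. The proof replaces integration by parts by contractions of the measure. We obtain continuous Fréchet differentiability at every control for two elliptic boundary control problems. The first is monotone and semilinear, with a fully supported log-concave source and an independent random coefficient subject to moment bounds. The second is linear, with interior constraints, a deterministic source that vanishes on no open set, and a log-coefficient given by a sufficiently rich series of bounded random terms.

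**Keywords** Chance constraints · Probability functions · Log-concave measures · PDE constrained optimization

**Mathematics Subject Classifications (2020)** 90C15 · 49K20 · 28C20

## 1 Introduction

A process governed by a partial differential equation often has to be controlled before its sources or material parameters are known. A pointwise bound on the state can then be enforced only with some probability. If $y(u,\xi)$ is the state belonging to the control $u$ and the random datum $\xi$, the requirement reads

$$h(u):=\mathbb P\big(y(u,\xi)(x)\le \bar y(x)\quad\forall x\in C\big)\ge p .$$

A classical multiplier rule or a gradient method for this constraint requires $h$ to be differentiable. Smoothness of the equation does not guarantee this, because $h$ is the measure of a set with nonsmooth boundary in a space of random fields.

Farshbaf-Shaker, Henrion and Hömberg [12] proved semicontinuity, convexity and stability results for chance constraints with infinite-dimensional controls, the last two for finite-dimensional $\xi$ with a log-concave density. They named Lipschitz continuity and differentiability of $h$ as the next questions. They also pointed out that nonlinear source terms and random diffusion coefficients lie outside their framework [12, Remark 2 and Section 5].

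For finite-dimensional $\xi$ there are classical gradient formulae in terms of the density [19, 22]. There is also an extensive theory based on the spherical-radial decomposition of Gaussian and elliptical vectors [2–4, 16], mostly for inequalities that are convex in $\xi$. It has led to subdifferential formulae for linear elliptic [13, 14] and parabolic [1] control problems. Wang and Stadler [23] extend the decomposition to Gaussian fields and convex sets, and differentiate the resulting sampled estimator. Densities of Gaussian suprema [21] and surface measures in infinite dimensions [7] are classically obtained by shifting the measure along directions in which it is differentiable.

These tools are unavailable for a general log-concave law on a Banach space. Along a given direction, such a measure is either differentiable in the sense of Skorokhod or singular to its translates [17]. By [11, Theorem 4.1], the second alternative can occur in every nonzero direction. Closability of the gradient and Rademacher's theorem for log-concave measures are studied in [5, 11]. The derivative of $h$ at a prescribed control, however, depends on a single hypersurface of measure zero.

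We show that log-concavity nevertheless suffices. For continuously differentiable inequalities indexed by a compact set, we prove the following.

- The function $h$ is locally Lipschitz if the active gradients with respect to $\xi$ are nonzero and either the law has compact support or the system satisfies a growth and transversality condition (Theorem 1).
- If, moreover, any two active gradients are linearly independent and a non-tangency condition holds at the boundary of the support, then $h$ is Gâteaux differentiable, with a surface integral as its derivative. Under a compactness condition it is strictly Fréchet differentiable (Theorem 2).

Pairwise independence is the rank-two constraint qualification used in [3] for Gaussian vectors. The non-tangency condition is void for laws with full support. Convexity of the inequalities is not assumed. Theorems 3 and 4 verify all conditions, at every control, for a class of semilinear equations and for a class of equations in which only the coefficient is random.

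The argument contracts sets towards a small ball instead of translating them. Differentiating a Brunn–Minkowski inequality to obtain a functional inequality is a known device, see [6]. Contracted copies of a set are used in [10] to prove that it is null. Here we use contractions to bound surface measures, to show that they do not charge sets of codimension two, and to prove that they are unique.

Section 2 contains the estimates for log-concave measures, and Section 3 the two main theorems. Section 4 treats the control problems and gives a stability estimate. Two lemmas on elliptic equations are proved in the Appendix.

## 2 Contraction Properties of Log-Concave Measures

Let $E$ be a separable Banach space, with open balls $B(z,\rho)$. Let $\mu$ be a log-concave Borel probability measure on $E$, that is,

$$\mu\big((1-\lambda)A+\lambda B\big)\ge\mu(A)^{1-\lambda}\mu(B)^{\lambda}\qquad(0<\lambda<1)\tag{1}$$

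for all compact, and hence for all open, sets $A,B$. The support $S$ of $\mu$ is convex, and all moments of $\mu$ are finite [8]. We assume throughout that $S$ is not contained in a closed hyperplane. This can always be arranged by a translation and passage to a subspace.

Put $\langle z\rangle:=1+\|z\|$. A *weight* is a function $\chi:E\to[0,\infty)$ whose Lipschitz constant on $B(0,R)$ is bounded by a polynomial in $R$. We write

$$|\nabla\chi|(z):=\limsup_{z'\to z}\frac{|\chi(z')-\chi(z)|}{\|z'-z\|},\qquad \chi^\sharp:=\chi+\langle z\rangle|\nabla\chi| .$$

A *test function* for $\chi$ is a bounded $\varphi\in C^1(E)$ with $\varphi\ge0$ such that $\|D\varphi\|$ is polynomially bounded on $\{\chi>0\}$. Constants $c,K$ may change from line to line.

**Proposition 1** *For $b\in S$ and $\delta>0$ there is $K$ such that, for all weights $\chi$ and test functions $\varphi$,*

$$\int\chi\,D\varphi(z)(b-z)\,d\mu\le\delta\int\chi\|D\varphi\|\,d\mu+K\int\varphi\,\chi^\sharp\,d\mu .\tag{2}$$

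*Proof* Let $B:=B(b,\delta)$, $\psi:=\chi\varphi$ and

$$\psi_\lambda(z):=\sup_{b'\in B}\psi\Big(z+\frac{\lambda}{1-\lambda}(z-b')\Big).$$

For $t>0$ we have $\{\psi_\lambda>t\}=(1-\lambda)\{\psi>t\}+\lambda B$. By (1), this set has measure at least $\mu(B)^\lambda\mu(\psi>t)$. Integration in $t$ gives

$$\int\frac{\psi_\lambda-\psi}{\lambda}\,d\mu\ge\frac{\mu(B)^\lambda-1}{\lambda}\int\psi\,d\mu .$$

The function $\psi$ is locally Lipschitz with polynomially bounded slope. Hence, for $\lambda\le1/2$, the integrand on the left is dominated by a fixed polynomial in $\|z\|$. Its upper limit as $\lambda\downarrow0$ is at most

$$\chi\,\big(D\varphi(z)(z-b)+\delta\|D\varphi\|\big)+\varphi\,|\nabla\chi|\,(\|z-b\|+\delta).$$

Fatou's lemma yields (2) with $K=\max\{-\log\mu(B),\,1,\,\|b\|+\delta\}$. □

We call a vector field $W:E\to E$ *admissible* if it is constant or of the form $W(z)=b-z$ with $b\in S$. The next estimate is a trace inequality: its right-hand side does not depend on how steep $\varphi$ is.

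**Proposition 2** *For an admissible field $W$ and $L>0$ there is $K$ with the following property. If $\varphi\le1$ is a test function for $\chi$ and $\|D\varphi\|\le L\,D\varphi\,W$ on $\{\chi>0\}$, then*

$$\int\chi\,D\varphi\,W\,d\mu\le K\int\chi^\sharp\,d\mu .$$

*Proof* All integrals below are finite, so it suffices to show that

$$\int\chi\,D\varphi\,W\,d\mu\le\frac1{2L}\int\chi\|D\varphi\|\,d\mu+K\int\chi^\sharp\,d\mu .\tag{3}$$

For $W(z)=b-z$ this follows from (2).

Let $W\equiv w$. Since $S-S$ is convex and symmetric, the vectors $t(b_1-b_2)$ with $t>0$ and $b_1,b_2\in S$ form a linear subspace. It is dense by the Hahn–Banach theorem. Choose such a vector within distance $1/(4L)$ of $w$. Apply (2) with $\delta=1/(8Lt)$, once to $(\varphi,b_1)$ and once to $(1-\varphi,b_2)$. In the sum, the terms $D\varphi(z)z$ cancel, and we obtain

$$t\int\chi\,D\varphi\,(b_1-b_2)\,d\mu\le\frac1{4L}\int\chi\|D\varphi\|\,d\mu+K\int\chi^\sharp\,d\mu .$$

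This gives (3). □

The third proposition shows that sets of codimension two are negligible for this trace inequality.

**Proposition 3** *Let $z_0\in S$, and let $\ell:E\to\mathbb R^2$ be linear, continuous and onto. There are a finite set $V\subset E$ and $\delta>0$ with the following property. Suppose that $F$ is a Lipschitz map from a neighbourhood of $z_0$ to $\mathbb R^2$ and that*

$$|F(z+\lambda v)-F(z)-\lambda\,\ell v|\le\delta\lambda\tag{4}$$

*for all $v\in V$ and all $(z,\lambda)$ near $(z_0,0)$ with $\lambda>0$. Then, for every sufficiently small $\rho>0$, there are weights $\chi_t$ that vanish outside $B(z_0,\rho)$, equal one on $\{F=0\}\cap B(z_0,\rho/3)$, and satisfy $\int\chi_t^\sharp\,d\mu\to0$ as $t\downarrow0$.*

*Proof* The set $\ell(S-z_0)$ spans $\mathbb R^2$. Choose $b_1,b_2\in S$ such that the images of $w_j:=(b_j-z_0)/20$ form a basis. We use this basis as coordinate system in $\mathbb R^2$, together with the maximum norm. Take $\delta:=1/16$, and let $V$ consist of the vectors

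$$v_k:=k_1w_1+k_2w_2,\qquad k\in\{1,\dots,10\}^2 .$$

By convexity, $z_0+v_k\in S$. Thus the balls $B_k:=B(z_0+v_k,\rho)$ have positive measure.

Let $\rho$ be so small that $F$ is defined on $B(z_0,3\rho)$, that (4) holds for $z\in B(z_0,2\rho)$ and small $\lambda$, and that $3\rho\operatorname{Lip}F\le1/16$. Put $R:=\max_k\|v_k\|+3\rho$ and

$$A_t:=\{z\in B(z_0,\rho+Rt):|F(z)|<t\}.$$

For small $t$, $z\in A_t$ and $b\in B_k$ we have $\|b-z-v_k\|<3\rho$. The point $z':=z+4t(b-z)$ therefore satisfies

$$\|z'-z_0\|<\rho+5Rt,\qquad|F(z')-4tk|<t+4t\Big(\frac1{16}+\frac1{16}\Big)=\frac{3t}2 .$$

Consequently, the hundred sets $(1-4t)A_t+4tB_k$ are pairwise disjoint and contained in $A_{42t}$. By (1), for all small $t$,

$$\mu(A_{42t})\ge\sum_k\mu(B_k)^{4t}\mu(A_t)\ge84\,\mu(A_t).$$

So $\mu(A_t)/t$ is at most half of $\mu(A_{42t})/(42t)$. Iteration gives $\mu(A_t)=o(t)$.

Let $\chi_0$ be a Lipschitz cutoff equal to one on $B(z_0,\rho/3)$ and to zero outside $B(z_0,2\rho/3)$. Set $\chi_t:=\chi_0\,(1-|F|/t)_+$. Then $\chi_t^\sharp$ is $O(1/t)$ and vanishes outside $A_{2t}$, which proves the claim. □

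## 3 Lipschitz Continuity and Differentiability of Probability Functions

Let $U$ be a Banach space, $C$ a compact metric space and $\mathscr C(C)$ the space of continuous functions on $C$. Let $G:U\times E\to\mathscr C(C)$ be continuously Fréchet differentiable, and write $g(u,z,x):=G(u,z)(x)$. We consider

$$h(u):=\mu(H(u)),\qquad H(u):=\{z\in E: g(u,z,x)\ge0\quad\forall x\in C\}.$$

Fix $\bar u\in U$ and define the set of active pairs

$$\Gamma:=\{(z,x)\in(S\cap H(\bar u))\times C: g(\bar u,z,x)=0\}.$$

We use the following conditions at $\bar u$.

**(A1)** $D_zg(\bar u,z,x)\ne0$ for all $(z,x)\in\Gamma$.

**(A2)** One of the following holds.

(a) $S$ is compact.

(b) There are a convex open neighbourhood $\mathcal U$ of $\bar u$, constants $L,M>0$ and $q\ge0$, a finite Borel cover $(C_j)$ of $C$ and admissible fields $W_j$ such that, on $\mathcal U\times E\times C_j$,

$$\|D_ug\|+\|D_zg\|\le M\langle z\rangle^q,\tag{5}$$

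$$D_zg\,W_j\ge\max\{L^{-1}\|D_zg\|,\ M^{-1}\langle z\rangle^{-q}\}\quad\text{wherever }g<0.\tag{6}$$

**(A3)** If $(z,x_1),(z,x_2)\in\Gamma$ and $x_1\ne x_2$, then $D_zg(\bar u,z,x_1)$ and $D_zg(\bar u,z,x_2)$ are linearly independent.

**(A4)** There is a countable family $\mathcal F$ of closed hyperplanes with the following property. If $(z,x)\in\Gamma$ and the tangent hyperplane $T(z,x):=z+\ker D_zg(\bar u,z,x)$ supports $S$, then $z$ lies in a member of $\mathcal F$ different from $T(z,x)$.

*Remark 1* Condition (A4) is void if $S=E$. If $S$ is a cube in a sequence space, it holds as soon as each active gradient has two nonzero coordinates: take for $\mathcal F$ the hyperplanes of the faces.

Suppose that $g$ is concave in $z$ and that $g(\bar u,b,\cdot)>0$ for some $b\in S$. Then $g(u,b',\cdot)\ge c>0$ for $u$ near $\bar u$ and $\|b'-b\|\le\delta$, with suitable $c,\delta$. Hence $D_zg\,(b-z)\ge c+\delta\|D_zg\|$ wherever $g\le0$. In this case (A1) and (6) are automatic.

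*Remark 2* None of (A1), (A3), (A4) can be dropped, even for $E=\mathbb R$. Under the standard normal law, $g=u-z^2$ gives a function $h$ that is not Lipschitz at zero. Under the same law, the two inequalities $z\le u_1$, $z\le u_2$ produce a kink at $u_1=u_2$. Under the uniform law on $[0,1]$, $g=u-z$ produces a kink at $u=1$. For the need of a growth condition, see [2].

In case (a), the derivative of $G$ is bounded on $\mathcal U\times\mathcal O$ for some ball $\mathcal U$ around $\bar u$ and some uniform neighbourhood $\mathcal O$ of $S$. In case (b), put $\mathcal O:=E$. Thus (5) holds on $\mathcal U\times\mathcal O\times C$ in both cases.

We smooth the indicator of $H(u)$. Fix a probability measure $m$ with support $C$, and let $g_-:=\max\{-g,0\}$. For $\varepsilon>0$ and a Borel set $N\subseteq C$, put

$$\varphi^N_{\varepsilon,u}(z):=\exp\Big(-\frac1\varepsilon\int_Ng_-(u,z,x)^2\,m(dx)\Big),\qquad\varphi_{\varepsilon,u}:=\varphi^C_{\varepsilon,u}.$$

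These functions are $C^1$ in $(u,z)$, and

$$D\varphi^N_{\varepsilon,u}=\frac2\varepsilon\,\varphi^N_{\varepsilon,u}\int_Ng_-\,D_zg\,dm .\tag{7}$$

The same formula holds for the derivative in $u$. Since $se^{-s^2/\varepsilon}\le\sqrt\varepsilon$, both derivatives are bounded by $2\varepsilon^{-1/2}M\langle z\rangle^q$ on $\mathcal U\times\mathcal O$. Define

$$h_\varepsilon(u):=\int\varphi_{\varepsilon,u}\,d\mu,\qquad\sigma_{\varepsilon,u}(dz,dx):=\frac2\varepsilon\,\varphi_{\varepsilon,u}(z)\,g_-(u,z,x)\,\mu(dz)\,m(dx).$$

Then $h_\varepsilon(u)\to h(u)$ as $\varepsilon\downarrow0$, and

$$Dh_\varepsilon(u)v=\int_{S\times C}D_ug(u,z,x)v\,d\sigma_{\varepsilon,u}\qquad(u\in\mathcal U).\tag{8}$$

**Lemma 1** *Assume (A1) and (A2).*

1. *Every point of $\Gamma$ has an open neighbourhood $O\times N$ such that, with some $K$,*
$$\int_{E\times N}\chi\,d\sigma_{\varepsilon,u}\le K\int\chi^\sharp\,d\mu\tag{9}$$
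*for all $\varepsilon>0$, all $u$ near $\bar u$ and all weights $\chi$ vanishing outside $O$.*
2. *Every point of $(S\times C)\setminus\Gamma$ has a neighbourhood whose $\sigma_{\varepsilon,u}$-measure tends to zero as $(\varepsilon,u)\to(0,\bar u)$.*
3. *For $(\varepsilon,u)$ near $(0,\bar u)$, the measures $\sigma_{\varepsilon,u}$ are uniformly tight, and $\int\langle z\rangle^s\,d\sigma_{\varepsilon,u}$ is uniformly bounded for each $s\ge0$.*

*Proof* 1. By (A1) and continuity, there is $w\in E$ such that $D_zg\,w\ge1$ and $\|D_zg\|$ is bounded for $u$ near $\bar u$ and $(z,x)$ in a neighbourhood $O\times N$ of the point. Since $\varphi_{\varepsilon,u}\le\varphi^N_{\varepsilon,u}$, formula (7) bounds the left-hand side of (9) by $\int\chi\,D\varphi^N_{\varepsilon,u}\,w\,d\mu$. Now apply Proposition 2.

2\. Let $(z_0,x_0)$ be the point. If $z_0\in H(\bar u)$, then $g(\bar u,z_0,x_0)>0$, so $g_-$ vanishes nearby. Otherwise $\int g_-^2\,dm\ge c>0$ for $(u,z)$ near $(\bar u,z_0)$. The density of $\sigma_{\varepsilon,u}$ is then $O(\varepsilon^{-1}e^{-c/\varepsilon})$ near $z_0$.

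3\. In case (a), parts 1 and 2 show that each point of the compact set $S\times C$ has a neighbourhood of uniformly bounded measure. A finite cover gives the claim.

In case (b), apply Proposition 2 to $\varphi^{C_j}_{\varepsilon,u}$, the field $W_j$ and the weight $\langle z\rangle^q\chi$. By (6) and (7),

$$\int\chi\,d\sigma_{\varepsilon,u}\le M\sum_j\int\langle z\rangle^q\chi\,D\varphi^{C_j}_{\varepsilon,u}\,W_j\,d\mu\le KM\int\langle z\rangle^q\chi^\sharp\,d\mu\tag{10}$$

for all $\varepsilon>0$, $u\in\mathcal U$ and all weights $\chi$. The choice $\chi=\langle z\rangle^s$ gives the moment bounds.

For $\eta>0$ and a compact set $Q\subset E$, choose $\chi=\min\{1,(\operatorname{dist}(z,Q)/\eta-1)_+\}$. Then

$$\sigma_{\varepsilon,u}\big(\operatorname{dist}(z,Q)\ge2\eta\big)\le KM\int_{E\setminus Q}\langle z\rangle^q\big(1+\langle z\rangle/\eta\big)\,d\mu .$$

For each $\eta$, a suitable $Q$ makes the right-hand side arbitrarily small. Since $E$ is complete, this implies uniform tightness. □

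**Theorem 1** *Under (A1) and (A2), $h$ is Lipschitz near $\bar u$. In case (b), it is Lipschitz on $\mathcal U$ with modulus at most $KM^2$, where $K$ depends only on $\mu$, $L$, $q$ and the fields $W_j$.*

*Proof* By (5), (8) and Lemma 1, $\|Dh_\varepsilon(u)\|$ is uniformly bounded for $(\varepsilon,u)$ near $(0,\bar u)$. In case (b), (10) gives the bound $KM^2$ on all of $\mathcal U$. Let $\varepsilon\downarrow0$. □

By Lemma 1 and Prokhorov's theorem, the measures $\sigma_{\varepsilon,u}$ have weak cluster points as $(\varepsilon,u)\to(0,\bar u)$, and these are carried by $\Gamma$. We show next that they do not charge edges.

**Lemma 2** *Assume (A1)–(A4). There is a Borel set $\Gamma_0\subseteq\Gamma$ that carries every cluster point and has the following property. For $(z,x)\in\Gamma_0$, the index $x$ is the only active one at $z$, and $T(z,x)$ does not support $S$.*

*Proof* Let $(z_0,x_1),(z_0,x_2)\in\Gamma$ with $x_1\ne x_2$. By (A3), the map $\ell:=(D_zg(\bar u,z_0,x_i))_{i=1,2}$ is onto. Take $V$ and $\delta$ from Proposition 3. For open neighbourhoods $N_i$ of $x_i$, put

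$$F_i(z):=\inf_{x\in N_i}g(\bar u,z,x).$$

The map $F=(F_1,F_2)$ is Lipschitz near $z_0$. For each of the finitely many $v\in V$, the function $(z,x)\mapsto D_zg(\bar u,z,x)v$ is continuous. Hence (4) holds if the $N_i$ are small. We may also assume that (9) holds with $O\times N=B(z_0,\rho)\times N_1$.

Let $\sigma$ be a cluster point. The function $\chi_t(z)1_{N_1}(x)$ is lower semicontinuous, so (9) gives

$$\sigma\Big(\big(\{F=0\}\cap B(z_0,\rho/3)\big)\times N_1\Big)\le K\int\chi_t^\sharp\,d\mu\longrightarrow0 .$$

This null set contains $(z,x_1')$ whenever $(z,x_1',x_2')$ is near $(z_0,x_1,x_2)$ and $(z,x_1'),(z,x_2')\in\Gamma$. By the Lindelöf property, countably many such sets cover all pairs in $\Gamma$ at which a second index is active.

Next let $\{e=c\}\in\mathcal F$, where $e\in E^*$. Suppose that $(z_0,x_1)\in\Gamma$, that $z_0$ lies in this hyperplane, and that the hyperplane differs from $T(z_0,x_1)$. Then $e$ and $D_zg(\bar u,z_0,x_1)$ are linearly independent, and the same argument applies with $F_2:=e-c$.

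The countably many null sets obtained in this way do not depend on $\sigma$. Let $\Gamma_0$ be the complement of their union in $\Gamma$. By (A4), it has the asserted property. □

**Theorem 2** *Assume (A1)–(A4). As $(\varepsilon,u)\to(0,\bar u)$, the measures $\sigma_{\varepsilon,u}$ converge weakly to a finite measure $\sigma_{\bar u}$ on $\Gamma$. The function $h$ is Gâteaux differentiable at $\bar u$, with*

$$Dh(\bar u)v=\int_\Gamma D_ug(\bar u,z,x)v\ \sigma_{\bar u}(dz,dx).\tag{11}$$

*If, in addition, $D_uG(\bar u,z)$ is a compact operator for every $z\in S$, then $Dh_\varepsilon(u)\to Dh(\bar u)$ in norm and $h$ is strictly Fréchet differentiable at $\bar u$. In particular, $h$ is of class $C^1$ on every open set on which all these conditions hold.*

*Proof* Consider a sequence $(\varepsilon_n,u_n)\to(0,\bar u)$ such that $\sigma_n:=\sigma_{\varepsilon_n,u_n}$ converges weakly to some $\sigma$. Write $\varphi_n:=\varphi_{\varepsilon_n,u_n}$. By part 3 of Lemma 1,

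$$\int k_n\,d\sigma_n\to\int k\,d\sigma\tag{12}$$

whenever the $k_n$ are continuous, have a common polynomial bound, and converge to $k$ uniformly on compact subsets of $S\times C$. The same is true for weakly convergent signed measures dominated by $2\sigma_n$.

*Step 1: $\varphi_n\to1_{H(\bar u)}$ in $L^1(\mu)$.* We have $\varphi_n\le1$, and $\varphi_n\to0$ pointwise outside $H(\bar u)$. So the positive part of $\varphi_n-1_{H(\bar u)}$ tends to zero in $L^1(\mu)$. The $h_{\varepsilon_n}$ are uniformly Lipschitz near $\bar u$, and therefore

$$\int\varphi_n\,d\mu=h_{\varepsilon_n}(u_n)\to h(\bar u).$$

Hence the negative part tends to zero as well.

*Step 2: the cluster point is unique.* Let $\varphi_n'$, $\sigma_n'$ and $\sigma'$ belong to a second such sequence. Put

$$d_n:=\varphi_n-\varphi_n',\qquad\psi_n^\pm:=\sqrt{d_n^2+n^{-2}}\pm d_n .$$

The functions $\psi_n^\pm$ are nonnegative and uniformly bounded. By Step 1, they tend to zero in $L^1(\mu)$. Moreover $D\psi_n^\pm=\theta_n^\pm Dd_n$, with continuous functions satisfying $|\theta_n^\pm|\le2$ and $\theta_n^+-\theta_n^-=2$.

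After passing to a subsequence, the signed measures $\theta_n^\pm\sigma_n$ and $\theta_n^\pm\sigma_n'$ converge weakly. Let $\tau^\pm$ be the limit of $\theta_n^\pm(\sigma_n-\sigma_n')$. Then

$$|\tau^\pm|\le2(\sigma+\sigma'),\qquad\tau^+-\tau^-=2(\sigma-\sigma').\tag{13}$$

Fix $b\in S$, $\delta>0$ and a bounded weight $\chi$ vanishing outside $\mathcal O$. Apply Proposition 1 to $\psi_n^\pm$. The last term in (2) tends to zero. By (5), (7) and Lemma 1, the integrals $\int\chi\|D\psi_n^\pm\|\,d\mu$ are bounded. By (7) and (12), the left-hand side of (2) converges. Letting first $n\to\infty$ and then $\delta\downarrow0$, we obtain

$$\int\chi(z)\,D_zg(\bar u,z,x)(b-z)\ \tau^\pm(dz,dx)\le0 .$$

On $S$, such weights $\chi$ include all bounded nonnegative Lipschitz functions. Thus the signed measure $D_zg\,(b-z)\,\tau^\pm$ has a nonpositive projection onto $E$. This measure is carried by $\Gamma_0$. There the projection is injective, and hence a Borel isomorphism onto its image. So the measure itself is nonpositive.

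Let $b$ run through a countable dense subset of $S$. For $|\tau^\pm|$-almost every $(z,x)$ we find

$$\frac{d\tau^\pm}{d|\tau^\pm|}(z,x)\ D_zg(\bar u,z,x)(b-z)\le0\qquad\forall b\in S .$$

The first factor is $1$ or $-1$, so $T(z,x)$ supports $S$. This never happens on $\Gamma_0$. Therefore $\tau^\pm=0$, and (13) gives $\sigma=\sigma'$. We denote this measure by $\sigma_{\bar u}$.

*Step 3: the derivative.* Let $Av$ be the right-hand side of (11); then $A\in U^*$. By (8), (12) and Step 2, $Dh_\varepsilon(u)v\to Av$ as $(\varepsilon,u)\to(0,\bar u)$. Formula (11) now follows from

$$h(u+tv)-h(u)=\lim_{\varepsilon\downarrow0}\int_0^tDh_\varepsilon(u+sv)v\,ds .\tag{14}$$

Finally, let the operators $D_uG(\bar u,z)$ be compact, and let $\|v_n\|\le1$. The functions $D_ug(\bar u,\cdot,\cdot)v_n$ are pointwise bounded and equicontinuous on $S\times C$. So a subsequence converges uniformly on compact sets. Along it, the functions $D_ug(u_n,\cdot,\cdot)v_n$ converge in the same sense to the same limit. By (12) and dominated convergence,

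$$\big(Dh_{\varepsilon_n}(u_n)-A\big)v_n\to0$$

along this subsequence. As the sequences were arbitrary, $Dh_\varepsilon(u)\to A$ in norm. Together with (14), this gives strict differentiability. A function that is strictly differentiable at all points of an open set is $C^1$ there. □

The simplest instance concerns the distribution function of a random field. For Gaussian fields, compare [21].

**Corollary 1** *Let $\xi$ have a log-concave law with support $\mathscr C(C)$. Then $u\mapsto\mathbb P(\xi\le u\text{ on }C)$ is globally Lipschitz and everywhere Gâteaux differentiable on $\mathscr C(C)$. For each $u_0\in\mathscr C(C)$, the random variable $\max_C(\xi-u_0)$ has a bounded continuous density.*

*Proof* Take $G(u,z)=u-z$ and $W\equiv-1$. Distinct point evaluations are linearly independent, so (A1)–(A4) hold with $\mathcal U=U$. For the last assertion, take $U=\mathbb R$ and $G(u,z)=u_0+u-z$. □

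## 4 Examples from PDE Constrained Optimization

As in [12], let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain of class $C^{1,1}$, let $\alpha>0$, and let $U:=H^{1/2}(\partial D)$. Let $C_+,C_-\subseteq\bar D$ be compact sets, one of which may be empty. Let $y_\pm\in\mathscr C(C_\pm)$ satisfy $y_-<y_+$ on $C_+\cap C_-$. For a random state $y$ depending on $u$, we study

$$h(u):=\mathbb P\big(y\le y_+\text{ on }C_+\ \text{ and }\ y\ge y_-\text{ on }C_-\big).\tag{15}$$

The index set $C$ is the disjoint union of $C_+$ and $C_-$, with $g=\pm(y_\pm-y)$ on $C_\pm$. Distinct active indices always correspond to distinct points of $\bar D$.

### 4.1 A Semilinear Equation with Random Source and Coefficient

Consider

$$-\nabla\cdot(\kappa\nabla y)+f(y)=r_0+\xi\ \text{ in }D,\qquad\kappa\,\partial_ny+\beta(y)=u\ \text{ on }\partial D,\tag{16}$$

with $r_0\in\mathscr C(\bar D)$, under the following assumptions.

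**(O1)** $f,\beta\in C^1(\mathbb R)$ vanish at zero, $f'\ge0$, $\beta'\ge\alpha$, and $f',\beta'$ grow at most polynomially.

**(O2)** $\xi$ has a log-concave law $\mu$ on a closed subspace $E\subseteq\mathscr C(\bar D)$. The law is not concentrated on a closed hyperplane of $E$, and $E$ contains a function $w\ge1$.

**(O3)** $\kappa$ is a positive Lipschitz random field, independent of $\xi$, and $\Lambda:=1+\|\kappa\|_{C^{0,1}}+1/\min\kappa$ has finite moments of all orders.

These assumptions admit the radiation law $\beta(y)=\alpha y+|y|^3y$. They also admit $\kappa=e^a$ for a Gaussian field $a$ in $C^1(\bar D)$.

Denote by $Y_\kappa(u,z)$ the solution of (16) for $\xi=z$, and by $H_\kappa(u)\subseteq E$ the set of $z$ for which it satisfies the bounds in (15).

**Theorem 3** *Under (O1)–(O3), the function (15) is Lipschitz on bounded subsets of $U$. If the support of $\mu$ is all of $\mathscr C(\bar D)$, then $h$ is continuously Fréchet differentiable on $U$, and*

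$$Dh(u)v=\mathbb E\Big[\int_{E\times C_-}\big(D_uY_\kappa(u,z)v\big)(x)\,d\sigma^\kappa_u-\int_{E\times C_+}\big(D_uY_\kappa(u,z)v\big)(x)\,d\sigma^\kappa_u\Big].$$

*Here $\sigma_u^\kappa$ is the measure of Theorem 2 for fixed $\kappa$.*

*Proof* By independence, $h=\mathbb E\,h_\kappa$ with $h_\kappa(u):=\mu(H_\kappa(u))$. Fix $\kappa$ and a ball $\mathcal U\subset U$, and take $W_\pm\equiv\mp w$ on $C_\pm$. By Lemma 3 in the Appendix, $D_zY_\kappa$ is a positive operator on $\mathscr C(\bar D)$. Hence

$$D_zg\,W_\pm=(D_zY_\kappa\,w)(x)\ge(D_zY_\kappa\,1)(x)\ge\|D_zg\| .$$

Parts 1 and 2 of that lemma now give (A1) and (A2)(b), with $L=1$ and $M=c\Lambda^{q}$, where $c$ and $q$ do not depend on $\kappa$. By Theorem 1, the Lipschitz modulus of $h_\kappa$ on $\mathcal U$ is at most $K\Lambda^{2q}$. This bound is integrable, which proves the first assertion.

If $\mu$ has full support in $\mathscr C(\bar D)$, then (A4) is void and (A3) follows from part 3 of Lemma 3. Since $D_uY_\kappa$ is compact, Theorem 2 shows that each $h_\kappa$ is $C^1$. Dominated convergence gives $Dh(u)v=\mathbb E\,Dh_\kappa(u)v$, as well as

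$$\|Dh(u')-Dh(u)\|\le\mathbb E\|Dh_\kappa(u')-Dh_\kappa(u)\|\to0\qquad(u'\to u).\qquad\square$$

In the case of full support, a local minimizer $\bar u$ of a $C^1$ functional $J$ subject to $h\ge p$ therefore satisfies $DJ(\bar u)=\lambda Dh(\bar u)$ with some $\lambda\ge0$, provided that $Dh(\bar u)\ne0$.

### 4.2 Perturbations of the Distribution

The stability theorem of [12] uses a discrepancy over the sets $H(u)$. For (16), this discrepancy is bounded by a multiple of the Prokhorov distance $\pi$. In particular, it tends to zero along every sequence of laws converging weakly to $\mu$, and so almost surely along empirical measures.

For $U_{ad}\subseteq U$, $J:U_{ad}\to\mathbb R$ and a probability measure $\nu$ on $E$, put

$$\phi(\nu,p):=\inf\{J(u):u\in U_{ad},\ \mathbb E\,\nu(H_\kappa(u))\ge p\}.$$

**Corollary 2** *Under (O1)–(O3) there is $K$, depending only on $\mu$ and $w$, such that every probability measure $\nu$ on $E$ satisfies*

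$$\sup_{u,\kappa}\big|\mu(H_\kappa(u))-\nu(H_\kappa(u))\big|\le K\pi(\mu,\nu).$$

*Consequently,*

$$\phi\big(\mu,p-K\pi(\mu,\nu)\big)\le\phi(\nu,p)\le\phi\big(\mu,p+K\pi(\mu,\nu)\big).$$

*Proof* Write $H:=H_\kappa(u)=H_+\cap H_-$, according to the two bounds. Apply Proposition 2 with $\chi=1$, $L=1$ and $W\equiv\mp w$ to the translates $\varphi^{C_\pm}_{\varepsilon,u}(\cdot-sw)$. Letting $\varepsilon\downarrow0$ shows that $s\mapsto\mu(H_\pm+sw)$ is Lipschitz, with a modulus $K_0$ depending only on $\mu$ and $w$.

Let $t>\pi(\mu,\nu)$. The state is nondecreasing in $z$, and $w\ge1$. So the $t$-neighbourhood of $H$ lies in $(H_++tw)\cap(H_--tw)$. Likewise, the $t$-neighbourhood of $(H_+-tw)\cap(H_-+tw)$ lies in $H$. The definition of $\pi$ gives $|\nu(H)-\mu(H)|\le(2K_0+1)t$. The second assertion follows from the resulting inclusions between the feasible sets. □

### 4.3 Randomness in the Coefficient Alone

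We now consider the linear equation of [12] with a deterministic source and a random coefficient:

$$-\nabla\cdot(\kappa\nabla y)=r\ \text{ in }D,\qquad\kappa\,\partial_ny+\alpha y=u\ \text{ on }\partial D,\qquad\kappa=\exp\Big(\sum_{k=1}^\infty\xi_k\psi_k\Big).\tag{17}$$

Let $E$ be the space of sequences with $\|z\|:=\sum_k|z_k|\,\|\psi_k\|_{C^{0,1}}<\infty$. We assume the following.

**(O4)** The $\psi_k$ are nonzero and $\sum_k\|\psi_k\|_{C^{0,1}}<\infty$. The zero function is the only element of $L^1(D)$ that is orthogonal to all but at most one of the $\psi_k$.

**(O5)** $\xi=(\xi_k)$ has a log-concave law on $E$ with support $[-1,1]^{\mathbb N}$.

**(O6)** $C_\pm\subset D$, $r\in L^2(D)$, and there is no nonempty open set on which $r=0$ almost everywhere.

Suitably scaled hat functions on a sequence of uniform grids with mesh size tending to zero satisfy (O4). Independent uniform variables satisfy (O5).

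**Theorem 4** *Under (O4)–(O6), the function (15) associated with (17) is continuously Fréchet differentiable on $U$, and its derivative is given by (11).*

*Proof* For positive Lipschitz $\kappa$, problem (17) defines an isomorphism from $H^2(D)$ onto $L^2(D)\times U$ [15, Section 2.4]. This isomorphism depends smoothly on $z\in E$. Hence the solution map $Y:U\times E\to H^2(D)$ is smooth. Since $H^2(D)$ embeds compactly into $\mathscr C(\bar D)$, the map $G$ is $C^1$ and $D_uG$ is compact. The cube $S=[-1,1]^{\mathbb N}$ is compact in $E$, so (A2)(a) holds.

Fix $(u,z)$, distinct points $x_1,x_2\in D$ and $(t_1,t_2)\ne0$. Let $y:=Y(u,z)$, and let $P$ be the combination of Green functions in Lemma 4 of the Appendix. Differentiating the weak form of (17) and testing with $P$ gives

$$\sum_{i=1}^2t_i\,\frac{\partial Y}{\partial z_k}(u,z)(x_i)=-\int_D\psi_k\,\kappa\,\nabla y\cdot\nabla P\,dx .$$

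This test is legitimate because $H^2(D)\subset W^{1,6}(D)$ and $P\in W^{1,6/5}(D)$.

By Lemma 4, $\kappa\nabla y\cdot\nabla P$ is a nonzero element of $L^1(D)$. By (O4), the displayed expression is therefore nonzero for at least two indices $k$. This proves (A3). With $t_2=0$ it also proves (A1) and, by Remark 1, (A4). Thus Theorem 2 applies at every $u$. □

## 5 Conclusions

Log-concavity, which yields convex chance constraints for suitably concave systems, also yields first-order regularity of probability functions. This remains true for infinite-dimensional noise and nonconvex inequalities, under the nondegeneracy and tail conditions (A1)–(A4). For the two classes of elliptic problems in Section 4, these conditions follow from assumptions on the data alone.

Some questions remain. For noncompact supports we need the uniform transversality (6), so our results do not cover a lognormal coefficient combined with a deterministic source. Also, the proof gives neither a modulus of continuity for $Dh$ nor a rate for $Dh_\varepsilon\to Dh$. Such rates would be useful for the error analysis of numerical methods.

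## Appendix

**Lemma 3** *Assume (O1), and let $\kappa$ be positive and Lipschitz. Problem (16) has a unique solution $Y_\kappa(u,z)\in H^1(D)\cap\mathscr C(\bar D)$ for each $(u,z)\in U\times\mathscr C(\bar D)$. It is Borel measurable in $(\kappa,u,z)$. With constants $c,q$ independent of $\kappa$, the following hold.*

1. *$Y_\kappa$ is a $C^1$ map into $\mathscr C(\bar D)$. The operator $D_uY_\kappa$ is compact, $D_zY_\kappa$ is positive, and both have norm at most $c\Lambda$.*
2. *$D_zY_\kappa(u,z)\,1\ge c^{-1}(\Lambda\langle u\rangle\langle z\rangle)^{-q}$ on $\bar D$.*
3. *$D_zY_\kappa(u,z)$ has dense range in $\mathscr C(\bar D)$.*

*Proof* We use the following standard facts, see [9] and [20, Chapters 4 and 7]. Let $a_0\ge0$ and $a_1\ge\alpha$ be bounded measurable functions. The problem

$$-\nabla\cdot(\kappa\nabla\eta)+a_0\eta=r\ \text{ in }D,\qquad\kappa\,\partial_n\eta+a_1\eta=v\ \text{ on }\partial D\tag{18}$$

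has a unique solution in $H^1(D)\cap\mathscr C(\bar D)$ for $r\in L^2(D)$ and $v\in L^3(\partial D)$. The solution is nonnegative for nonnegative data, and

$$\|\eta\|_\infty\le c\Lambda\big(\|r\|_{L^2(D)}+\|v\|_{L^3(\partial D)}\big).\tag{19}$$

Here $c$ depends only on $D$ and $\alpha$, because Stampacchia's truncation argument uses only the coercivity constant. The monotone problem (16) is uniquely solvable in the same space. Its solution $y$ solves (18) with $a_0=f(y)/y$ and $a_1=\beta(y)/y$, so it obeys (19).

The energy estimate shows that $y\in H^1(D)$ depends continuously on $(\kappa,u,z)$, with the uniform norm on $\kappa$. This gives measurability in $\mathscr C(\bar D)$, since that space embeds continuously and injectively into $L^2(D)$.

1\. By the implicit function theorem in $\mathscr C(\bar D)$, the map $Y_\kappa$ is $C^1$. Its derivative is the solution operator of (18) with $a_0=f'(y)$ and $a_1=\beta'(y)$. The assertions follow from the maximum principle, (19) and the compact embedding $U\subset L^3(\partial D)$.

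2\. Since $D$ is of class $C^{1,1}$, there is $\varrho\in C^{1,1}(\bar D)$ with $\varrho\ge0$ in $D$, and $\varrho=0$, $\partial_n\varrho=-1$ on $\partial D$. Put

$$R:=1+\|f'(y)\|_\infty+\|\beta'(y)\|_\infty,\qquad\zeta:=1+R\Lambda\varrho .$$

On $\partial D$ we have $\kappa\partial_n\zeta+\beta'(y)\zeta\le-\kappa R\Lambda+R\le0$. In $D$ we have

$$-\nabla\cdot(\kappa\nabla\zeta)+f'(y)\zeta\le cR^2\Lambda^2 .$$

The maximum principle gives $D_zY_\kappa\,1\ge\zeta/(cR^2\Lambda^2)\ge1/(cR^2\Lambda^2)$. By (O1) and (19), $R$ is bounded by a polynomial in $\Lambda\langle u\rangle\langle z\rangle$.

3\. Let $\eta\in C^\infty(\bar D)$ and $\delta>0$. Choose a smooth function $\psi$ with

$$|\kappa\partial_n\eta+\beta'(y)\eta-\kappa\psi|\le\delta\quad\text{on }\partial D .$$

After cutting $\psi$ off away from $\partial D$, we also have $|\varrho\psi|\le\delta$. The function $\eta+\varrho\psi$ solves the linearized problem with some $r\in L^\infty(D)$ and with $|v|\le\delta$. So the solution for the data $(r,0)$ is within $\delta+\delta/\alpha$ of $\eta$. Finally, approximate $r$ in $L^2(D)$ by continuous functions and use (19). □

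For positive Lipschitz $\kappa$ and $x\in D$, let $P_x\in W^{1,6/5}(D)$ be the Green function of the Robin problem, so that

$$\int_D\kappa\nabla P_x\cdot\nabla\eta+\alpha\int_{\partial D}P_x\,\eta=\eta(x)\qquad\forall\eta\in W^{1,6}(D).\tag{20}$$

It exists by [9], is $C^1$ in $D\setminus\{x\}$ by interior regularity, and tends to $+\infty$ at $x$ by [18].

**Lemma 4** *Let $y\in H^2(D)$ solve (17), with $r$ as in (O6). Let $P=t_1P_{x_1}+t_2P_{x_2}$, where $x_1\ne x_2$ and $(t_1,t_2)\ne0$. Then $\nabla y\cdot\nabla P$ is a nonzero element of $L^1(D)$.*

*Proof* We may assume that $t_1=1$. Suppose that $\nabla y\cdot\nabla P=0$ almost everywhere. Take a ball $B$ around $x_1$ with closure in $D\setminus\{x_2\}$, and a number $s>\max_{\partial B}P$. Let $\zeta\in C^1(\mathbb R)$ be nondecreasing, with $\zeta=0$ on $(-\infty,s]$ and $\zeta=1$ on $[s+1,\infty)$. On $B$, the function $\zeta(P)$ is $C^1$, has compact support, and equals one near $x_1$.

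Extend $\eta:=(y-y(x_1))^2\zeta(P)$ by zero outside $B$. Then $\eta\in W^{1,6}(D)$, and $\eta$ vanishes at $x_1$, at $x_2$ and on $\partial D$. By (20) and our supposition,

$$0=\int_B\kappa\nabla P\cdot\nabla\eta=\int_B\kappa\,(y-y(x_1))^2\,\zeta'(P)\,|\nabla P|^2 .$$

The open subset of $B\setminus\{x_1\}$ on which $\zeta'(P)|\nabla P|>0$ is nonempty, because $\zeta(P)$ is not constant. On this set $y$ is constant, and so $r=0$ almost everywhere there. This contradicts (O6). □
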